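# Learning Preferences with Side Information: A Short Proof of the Recovery Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer that records several kinds of customer-product interactions can use all of them to estimate any one. Farias and Li modeled this task as the recovery of a slice of a noisy tensor, and proved an error bound for a spectral algorithm under a sixth moment assumption on the noise. We give a short, self-contained proof of their theorem, for both balanced and unbalanced noise. The heaviest part of the original argument deals with the dependence between a slice and the subspaces learned from it. We replace that part by one scalar inequality. The new proof invokes no perturbation theorem, gives explicit constants, and uses only four moments, which we show to be the fewest possible.

**Keywords:** personalization; side information; tensor recovery; slice recovery; spectral methods

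## 1. Introduction

Suppose that a retailer wants to know how likely each customer is to buy each product. Purchases are rare, but the retailer also sees searches, clicks and page views. If the same latent customer and product features drive all of these interactions, then the features can be learned from the pooled data and used to denoise the matrix of purchases. This is the *slice learning* algorithm of Farias and Li (2019).

Their main theorem quantifies the gain from pooling. With $m$ customers, $m$ products, $n$ types of interaction and $r$ latent features, the error on every slice is of order $r^2/m^2+r^2/(mn)$, provided the signal is strong and the noise is balanced. A single matrix, by comparison, supports only the rate $r/m$.

The obstacle in proving this is that the algorithm uses each slice twice: it helps to choose two subspaces, and it is then projected onto them. Our purpose is to show that this dependence can be handled without analyzing it.

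### 1.1. Approach and Contributions

**A Shorter Proof:** We compare the algorithm with an oracle that knows the true subspaces. Both apply an orthogonal projection to the observed slice, so they differ by an operator of norm $\theta\le 1$. It then suffices to bound $\mathsf E[\theta^2Z]$, where $Z$ is the squared norm of the slice. Because $\theta\le1$, this can be done using only $\mathsf E[\theta^2]$ and the mean and variance of $Z$, however the two variables are coupled. Every remaining probabilistic calculation is the variance of a sum of independent terms. Appendix A contains the entire proof.

**A Stronger Statement:** The proof needs four moments in place of six, and retains the original dependence on every parameter, including the noise level. We add two short complements, neither of which is used in the proof. The theorem is false with fewer than four moments, and a factor of $r$ can be saved when the error is averaged over slices.

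### 1.2. Related Work

**Slice Recovery:** The only earlier proof of the theorem that we know is that of Farias and Li (2019), which we review in §3.1. We cite their results as numbered in the manuscript of July 18, 2017. We keep their plan of treating the subspaces first and the slices second, and their idea of shifting the Gram matrix by a multiple of the identity.

**Statistical Methodology:** Our deterministic subspace bound, display (4), is a special case of the variational argument of Vu and Lei (2013, Lemma 4.2 and Corollary 4.1). The idea is theirs, and we prove the case we need in full. The scalar inequality (7) is an elementary covariance estimate. What we contribute is the reduction that makes it sufficient.

Slice learning is a truncated higher-order SVD (De Lathauwer et al. (2000)) in two modes, and related estimators are well studied. Zhang and Xia (2018) treat Gaussian noise, and Agterberg (2026) treats symmetric slices with homoskedastic subgaussian noise. Both obtain optimal rates for iterative methods under signal strength conditions. Auddy and Yuan (2021) study rank-one tensors with i.i.d. heavy-tailed noise. They bound the singular vector error in probability under four moments, and identify the fourth moment as a threshold for spectral methods. The theorem considered here differs from these results in bounding the expected error of every slice, for noise that need not be identically distributed and at any signal strength.

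## 2. Model and Problem

Let $M\in\mathbb R^{m\times m\times n}$ be a tensor with slices $M^1,\dots,M^n$. Its mode-1 and mode-2 *unfoldings* are the $m\times mn$ matrices

$$M_{(1)}=[M^1\ \cdots\ M^n],\qquad M_{(2)}=[(M^1)^\top\ \cdots\ (M^n)^\top].$$

**Definition 1.** *The slice rank of $M$ is $r=\max\{\operatorname{rank}M_{(1)},\operatorname{rank}M_{(2)}\}$.*

We take $r\ge1$. The data is $X=M+\epsilon$, where $\epsilon$ is a random noise tensor. An estimator $\hat M$ is judged by its average error and by its error on the worst slice:

$$\mathrm{MSE}(\hat M)=\frac1{m^2n}\sum_{k=1}^n\mathsf E\|\hat M^k-M^k\|_F^2,\qquad \mathrm{SMSE}(\hat M)=\max_{1\le k\le n}\frac1{m^2}\mathsf E\|\hat M^k-M^k\|_F^2 .$$

Clearly $\mathrm{MSE}\le\mathrm{SMSE}$.

## 3. The Slice Learning Algorithm

The algorithm receives $X$ and $r$, and has two stages.

**Stage 1: Subspaces.** Let $\hat P$ and $\hat Q$ be the orthogonal projections onto the spans of the $r$ leading left singular vectors of $X_{(1)}$ and $X_{(2)}$, respectively. Ties may be broken by any measurable rule.

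**Stage 2: Projection.** Return $\hat M^k=\hat PX^k\hat Q$ for $k=1,\dots,n$.

Write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The only property of singular vectors we need is their variational characterization (Fan (1949)): $\hat P$ maximizes $\langle X_{(1)}X_{(1)}^\top,R\rangle$ over orthogonal projections $R$ of rank $r$, and likewise for $\hat Q$ and $X_{(2)}$.

### 3.1. The Incumbent Analysis

The original proof has three components:

1. A variant of the Davis-Kahan theorem, imported from Yu et al. (2015), controls the subspaces (their Lemma 2).
2. Two nested decompositions track the signal and the noise separately through the estimated projections (their Lemma 3).
3. Four moment expansions bound the resulting terms (their Lemma 1, equations (13)-(16)). Two of these are joint moments that account for the reuse of a slice. The last expands a polynomial of degree six in the noise, and is the source of the sixth moment assumption.

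Below, the first component is replaced by display (4), the second by the identity (5), and the third by the variance bound (3) and the scalar inequality (7).

## 4. Recovery Guarantees

The guarantees involve one parameter for the signal and one for the noise, both introduced by Farias and Li. Let $\sigma_r(\cdot)$ denote the $r$th largest singular value.

**Definition 2.** *The learning rate of $M$ is*

$$\gamma_M=\frac{r}{m^2n}\min\{\sigma_r^2(M_{(1)}),\sigma_r^2(M_{(2)})\}.$$

The bounds are vacuous when $\gamma_M=0$, so we assume $\gamma_M>0$. Both unfoldings then have rank exactly $r$.

**Assumption 1 (Balanced Noise).** *For each $d\in\{1,2\}$, all rows of $\epsilon_{(d)}$ have the same total variance.*

**Theorem 1 (Balanced Noise).** *Let $M$ have slice rank $r$ and entries in $[-1,1]$. Let $\epsilon$ be balanced, with independent mean-zero entries satisfying $\mathsf E[(\epsilon^k_{ij})^4]\le K^4$. Then, with $c(K)=256(1+K)^6$, slice learning achieves*

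$$\mathrm{MSE}(\hat M)\le\mathrm{SMSE}(\hat M)\le c(K)\left[\frac{r^2}{m^2}+\frac{r^2}{\gamma_M^2mn}\right].$$

The original hypothesis $\mathsf E[(\epsilon^k_{ij})^6]\le K^6$ implies ours by Jensen's inequality, so this contains Theorem 1 of Farias and Li. The exponent cannot be lowered further, as we show in Appendix B:

**Proposition 1.** *Let $2\le p<4$. If the moment hypothesis of Theorem 1 is replaced by $\mathsf E|\epsilon^k_{ij}|^p\le1$, then the conclusion fails for every choice of the constant.*

### 4.1. Allowing Unbalanced Noise

For independent mean-zero noise, $\mathsf E[\epsilon_{(d)}\epsilon_{(d)}^\top]$ is the diagonal matrix of total row variances. The departure from Assumption 1 is measured by

$$\delta^2=\max_{d\in\{1,2\}}\ \min_{\rho\in\mathbb R}\ \frac1m\big\|\mathsf E[\epsilon_{(d)}\epsilon_{(d)}^\top]-\rho I\big\|_F^2 .$$

**Theorem 2.** *Keep the hypotheses of Theorem 1 other than balance, and put $L=1+K$. Then*

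$$\mathrm{SMSE}(\hat M)\le 4K^2\,\frac{r^2}{m^2}+256K^2L^4\,\frac{r^2}{\gamma_M^2mn}+64L^2\,\frac{r^2\delta^2}{\gamma_M^2m^3n^2}.$$

All three coefficients are at most $c(K)$. Hence this contains Theorem 2 of Farias and Li, and the case $\delta=0$ gives Theorem 1. Up to absolute constants, the coefficients also match the explicit dependence on $K$ in the last line of their equation (17). Their tensor completion corollary rests on a separate moment-by-moment estimate, and we do not treat it.

Farias and Li note that, for constant $\gamma_M$, their bound is within a factor $r$ of their lower bound $\Omega(r^2/m^2+r/(mn))$. For the MSE, a few more lines remove that factor (Appendix C):

**Proposition 2.** *Under the hypotheses of Theorem 2,*

$$\mathrm{MSE}(\hat M)\le c(K)\left[\frac{r^2}{m^2}+\frac{r}{\gamma_M^2mn}+\frac{r\delta^2}{\gamma_M^2m^3n^2}\right].$$

## 5. Conclusion

The slice learning guarantee follows from three facts: leading singular vectors solve a maximization problem, variances of independent terms add, and two orthogonal projections differ by at most one in operator norm. The argument leaves two questions unanswered:

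1. **The worst slice:** does the rate in Proposition 2 hold for the SMSE, with only four moments?
2. **Correlated slices:** independence across slices enters only through the variance bound (3). Which realistic models of correlated interactions preserve that bound?

## References

Agterberg J (2026) Statistically and computationally optimal estimation and inference of common subspaces. *arXiv preprint arXiv:2606.06483*.

Auddy A, Yuan M (2021) On estimating rank-one spiked tensors in the presence of heavy tailed errors. *arXiv preprint arXiv:2107.09660*.

De Lathauwer L, De Moor B, Vandewalle J (2000) A multilinear singular value decomposition. *SIAM Journal on Matrix Analysis and Applications* 21(4):1253–1278.

Fan K (1949) On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proceedings of the National Academy of Sciences* 35(11):652–655.

Farias VF, Li AA (2019) Learning preferences with side information. *Management Science* 65(7):3131–3149.

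Vu VQ, Lei J (2013) Minimax sparse principal subspace estimation in high dimensions. *The Annals of Statistics* 41(6):2905–2947.

Yu Y, Wang T, Samworth RJ (2015) A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* 102(2):315–323.

Zhang A, Xia D (2018) Tensor SVD: Statistical and computational limits. *IEEE Transactions on Information Theory* 64(11):7311–7338.

## A. Proofs of Theorems 1 and 2

We prove Theorem 2. Let $P$ and $Q$ be the orthogonal projections onto the column spaces of $M_{(1)}$ and $M_{(2)}$. They have rank $r$, and $PM^kQ=M^k$ for every $k$. Put $\lambda=\gamma_Mm^2n/r$.

Let $\xi=a+e$ and $\xi'=a'+e'$ be two entries of $X$, possibly the same one, each written as signal plus noise. Then $\xi\xi'-aa'=ae'+a'e+ee'$ has root mean square at most $2K+K^2\le2KL$, by the triangle and Cauchy-Schwarz inequalities. Hence

$$\mathsf E[\xi^2]\le 1+K^2\le L^2,\qquad \operatorname{Var}(\xi\xi')\le4K^2L^2. \tag{1}$$

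### A.1. Step 1: Estimating the Subspaces

**Lemma 1.** *Both $\mathsf E\|\hat P-P\|_F^2$ and $\mathsf E\|\hat Q-Q\|_F^2$ are at most*

$$\eta:=\frac{4\,(4K^2L^2m^3n+m\delta^2)}{\lambda^2}=\frac{16K^2L^2r^2}{\gamma_M^2mn}+\frac{4r^2\delta^2}{\gamma_M^2m^3n^2}. \tag{2}$$

*Proof of Lemma 1.* By symmetry it is enough to treat $\Delta=\hat P-P$. Let $\rho$ attain the minimum for $d=1$ in the definition of $\delta$, and put

$$Y=X_{(1)},\qquad G=M_{(1)}M_{(1)}^\top,\qquad W=YY^\top-G-\rho I .$$

Then $\mathsf EW=\mathsf E[\epsilon_{(1)}\epsilon_{(1)}^\top]-\rho I$. Each $W_{ij}$ is a constant plus the sum of the $mn$ independent products $Y_{i\ell}Y_{j\ell}$. So by (1),

$$\mathsf E\|W\|_F^2=\sum_{i,j}\operatorname{Var}(W_{ij})+\|\mathsf EW\|_F^2\le4K^2L^2m^3n+m\delta^2 . \tag{3}$$

Since $P$ and $\hat P$ have the same rank, $\langle I,\Delta\rangle=0$ and $\|\Delta\|_F^2=2\langle P,I-\hat P\rangle$. By the definitions of $P$ and $\lambda$, we have $GP=G$ and $G\succeq\lambda P$. By the optimality of $\hat P$, we have $\langle YY^\top,\Delta\rangle\ge0$. Therefore

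$$\frac\lambda2\|\Delta\|_F^2\le\langle G,I-\hat P\rangle=-\langle G,\Delta\rangle\le\langle W,\Delta\rangle\le\|W\|_F\|\Delta\|_F . \tag{4}$$

Thus $\|\Delta\|_F\le2\|W\|_F/\lambda$. Square this and apply (3). ∎

### A.2. Step 2: Comparison with the Oracle

Define a linear map on $m\times m$ matrices by $T(B)=\hat PB\hat Q-PBQ$. For every slice,

$$\hat M^k-M^k=P\epsilon^kQ+T(X^k). \tag{5}$$

The first term is the oracle's error, and the second is the cost of learning the subspaces.

**Lemma 2.** *For every $k$, we have $\mathsf E\|T(X^k)\|_F^2\le8L^2m^2\eta+K^2$.*

*Proof of Lemma 2.* Let $\theta$ be the operator norm of $T$ with respect to $\|\cdot\|_F$. The map $T$ is a difference of two orthogonal projections on the space of matrices, so it is self-adjoint with spectrum in $[-1,1]$, and $\theta\le1$. Also

$$T(B)=(\hat P-P)B\hat Q+PB(\hat Q-Q), \tag{6}$$

so $\theta\le\|\hat P-P\|_F+\|\hat Q-Q\|_F$, and Lemma 1 gives $\mathsf E[\theta^2]\le4\eta$.

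Let $Z=\|X^k\|_F^2$ and $\mu=L^2m^2$. As $Z$ is a sum of $m^2$ independent squares, (1) gives $\mathsf EZ\le\mu$ and $\operatorname{Var}Z\le4K^2\mu$. Using $\theta^2\le\theta$ and then the AM-GM inequality,

$$\|T(X^k)\|_F^2\le\theta^2Z\le\mu\theta^2+\theta\,|Z-\mathsf EZ|\le2\mu\theta^2+\frac{(Z-\mathsf EZ)^2}{4\mu}. \tag{7}$$

The right side has expectation at most $8\mu\eta+K^2$. ∎

### A.3. Final Step

Take orthonormal bases $u_1,\dots,u_r$ and $v_1,\dots,v_r$ of the ranges of $P$ and $Q$. Each $u_a^\top\epsilon^kv_b$ is a linear combination of independent noise entries whose squared coefficients sum to one. Hence

$$\mathsf E\|P\epsilon^kQ\|_F^2=\sum_{a,b=1}^r\operatorname{Var}(u_a^\top\epsilon^kv_b)\le K^2r^2. \tag{8}$$

By (5), (8) and Lemma 2, for every $k$,

$$\frac1{m^2}\mathsf E\|\hat M^k-M^k\|_F^2\le\frac{2K^2r^2+2K^2}{m^2}+16L^2\eta\le\frac{4K^2r^2}{m^2}+16L^2\eta .$$

Substituting (2) proves Theorem 2, and with it Theorem 1. ∎

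## B. Proof of Proposition 1

Fix $m\ge2$ and $\alpha\in(1/2,2/p)$. For a large integer $\ell$, put $s=\lceil\ell^\alpha\rceil$, $n=s+\ell$ and $t=(m\ell)^{1/p}$. Let the first $s$ slices of $M$ equal the all-ones matrix $J$, and let the others vanish. Then $r=1$ and $\gamma_M=s/n$. The bracket in Theorem 1 equals $1/m^2+n/(ms^2)$, which tends to $1/m^2$ as $\ell\to\infty$.

Let the noise vanish except on the $m\ell$ diagonal entries of the last $\ell$ slices. Each of these independently equals $t$ or $-t$ with probability $1/(2m\ell)$ apiece, and is zero otherwise. This noise is balanced, and $\mathsf E|\epsilon^k_{ij}|^p\le1$.

With probability $(1-1/(m\ell))^{m\ell-1}\ge1/e$, exactly one noise entry is nonzero, say in position $(i,i)$ of its slice. On that event, with $\mathbf e_i$ the $i$th coordinate vector,

$$t^{-2}X_{(1)}X_{(1)}^\top=t^{-2}X_{(2)}X_{(2)}^\top=\mathbf e_i\mathbf e_i^\top+\frac{sm}{t^2}J .$$

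Since $\alpha<2/p$, this matrix tends to $\mathbf e_i\mathbf e_i^\top$, whose top eigenvalue is simple. So $\hat P$, $\hat Q$ and $\hat M^1=\hat PJ\hat Q$ all tend to $\mathbf e_i\mathbf e_i^\top$, and

$$\liminf_{\ell\to\infty}\mathrm{SMSE}(\hat M)\ge\frac{m^2-1}{e\,m^2}>\frac14 .$$

A valid constant would therefore have to exceed $m^2/4$ for every $m\ge2$. ∎

## C. Proof of Proposition 2

We use the notation of the proof of Lemma 1. Since $\Delta M_{(1)}=-(I-\hat P)M_{(1)}$, display (4) gives $\langle G,\Delta^2\rangle=\langle G,I-\hat P\rangle\le\|W\|_F\|\Delta\|_F$. The eigenvalues of $\Delta$ lie in $[-1,1]$, so $\|\Delta^2\|_F\le\|\Delta\|_F$. The minimizer $\rho$ is the average of the total row variances, so $0\le\rho\le K^2mn$. Hence

$$\|\Delta Y\|_F^2=\langle G+W+\rho I,\Delta^2\rangle\le2\|W\|_F\|\Delta\|_F+\rho\|\Delta\|_F^2\le(\lambda+\rho)\,\frac{4\|W\|_F^2}{\lambda^2}.$$

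Now $r\lambda\le\|M_{(1)}\|_F^2\le m^2n$ and $r\le m$, so $\lambda+\rho\le L^2m^2n/r$. By (3), $\mathsf E\|\Delta Y\|_F^2\le L^2m^2n\eta/r$, and the same holds in the second mode. Then (6) yields

$$\sum_{k=1}^n\mathsf E\|T(X^k)\|_F^2\le2\,\mathsf E\|(\hat P-P)X_{(1)}\|_F^2+2\,\mathsf E\|(\hat Q-Q)X_{(2)}\|_F^2\le\frac{4L^2m^2n\eta}{r}.$$

Combining this with (5) and (8) gives $\mathrm{MSE}(\hat M)\le2K^2r^2/m^2+8L^2\eta/r$. Substituting (2) completes the proof. ∎
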